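# Reading Envy-Freeness off the Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that the singular values of a utility matrix predict whether indivisible goods can be divided without envy. We prove a theorem of this kind for additive utilities. Scale the utility vectors to Euclidean length one, and let $\sigma$ be the largest singular value of the resulting matrix, $\alpha$ its largest entry, and $\theta$ the smallest distance between two rows. An envy-free allocation exists whenever $\theta^2\ge C\alpha\sigma\sqrt{1+\ln\sigma}$, for an absolute constant $C$. The numbers of agents and goods do not enter this criterion, and it is tight up to the constant for all $\sigma\ge2$ and $\theta\le 2/5$. If $\sigma^2\le1.09$, an envy-free allocation exists with no assumption on $\alpha$ or $\theta$.

## 1 Introduction

An allocation is *envy-free* if every agent likes their own bundle at least as much as anyone else's. With indivisible goods, such an allocation may not exist. The worst-case theory therefore settles for bounding envy by the value of one good (Lipton et al., 2004; Caragiannis et al., 2019). Many instances do have envy-free allocations, though. What distinguishes them?

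One answer is randomness. For independently drawn utilities, $m=\Omega(n\log n)$ goods suffice for $n$ agents with high probability (Dickerson et al., 2014). This result has been sharpened (Manurangsi and Suksompong, 2021) and extended to asymmetric and smoothed utilities (Bai and Gölz, 2022; Bai et al., 2022).

A second answer is disagreement. Gorantla et al. (2023) show that agents with distinct preferences can be satisfied if there are enough copies of each good. Gagushin et al. (2025), in the work closest to ours, make this quantitative. For $n$ distinct agents, their condition has the form $\theta^2\ge Cn^3\alpha^2$. The bounds in both lines of work grow with $n$, whether or not the agents compete for the same goods.

Böhm et al. (2025) approach the question empirically. They place each instance on a *map* whose coordinates are the two largest singular values of its utility matrix. Going north, the maximum demand for a good increases. Going east, preferences become more diverse. An instance's position turns out to be highly informative about envy: envy-freeness is out of reach near the northern instance in which all agents want the same good, and easy near the instance in which all want different goods. They also find that i.i.d. instances cover only a small part of the area occupied by real ones, and they ask how theory can use the structure of instances to give stronger fairness guarantees. Their theorems describe the outline of the map, while its connection to envy remains experimental.

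### 1.1 Our Approach and Results

In Section 3, we prove such a connection. An envy-free allocation exists whenever
$$\alpha\sigma\sqrt{1+\ln\sigma}\ \le\ \theta^2/C. \tag{1}$$
The product $\alpha\sigma$ plays the role of the map's vertical coordinate, and equals it if each agent spreads their utility evenly over the same number of goods. The distance $\theta$ is a worst-pair version of preference diversity. Neither $n$ nor $m$ appears, even inside the logarithm.

We also show the following:

- For all $\sigma\ge2$ and $\theta\le2/5$, criterion (1) is optimal up to the constant, including the logarithm.
- If (1) holds with $\sigma/\sqrt\varepsilon$ in place of $\sigma$, for some $0<\varepsilon\le1$, then an envy-free allocation attains a $1-\varepsilon$ fraction of the maximum Nash welfare.
- Every instance has an allocation in which envy occurs only between agents whose own distance violates (1).
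- With $\ln n$ in place of $1+\ln\sigma$, a randomized algorithm finds an envy-free allocation in polynomially many arithmetic operations.

In Section 4, we show that one singular value can certify envy-freeness by itself. The condition $\sigma^2\le1.09$ suffices, however large the goods are.

The proof of (1) has two parts. A pruning argument turns a bound on $\sigma$ into a bound on the demand for every good, which gives a fractional allocation with a margin against envy. We then round this allocation at a cost independent of $n$. For this step we adapt the method behind the recent proof of the Komlós conjecture (Guo et al., 2026; Karingula and Lovett, 2026).

## 2 Preliminaries

There are $n\ge2$ agents and $m$ goods. An instance is a nonnegative $n\times m$ matrix $U$ whose rows $u_i$ sum to one, and utilities are additive. An *allocation* $(S_1,\dots,S_n)$ partitions all goods. Its *Nash welfare* is the geometric mean of the agents' utilities. A *fractional allocation* is a nonnegative $n\times m$ matrix with column sums at most one.

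Scaling a row affects neither envy-freeness nor ratios of Nash welfare. We thus work with the matrix $V$ whose rows are $v_i=u_i/\|u_i\|$, where $\|\cdot\|$ is the Euclidean norm. We write $v_i(S)=\sum_{j\in S}v_{ij}$ and call $v_i(S_k)-v_i(S_i)$ the *envy* of $i$ towards $k$. Recall that round robin divides any set of goods so that no agent's envy exceeds their highest value for one of these goods.

### 2.1 Three Features of an Instance

**Granularity.** We set $\alpha=\max_{i,j}v_{ij}$.

**Competition.** We set $\sigma=\sigma_1(V)$, the largest singular value of $V$, and abbreviate $L(s)=1+\ln s$. Always $1\le\sigma^2\le n$. If each good is valued by at most $D$ agents, Cauchy–Schwarz gives $\sigma^2\le D$.

**Diversity.** We set $\theta_{ik}=\|v_i-v_k\|$ and $\theta=\min_{i\ne k}\theta_{ik}$. Note that $\langle v_i,v_k\rangle=1-\theta_{ik}^2/2$. The minimum cannot be replaced by an average. Two agents who share a utility vector with distinct subset sums rule out envy-freeness, whatever the other agents want.

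### 2.2 Position on the Map

The vertical coordinate of Böhm et al. is $\sigma_1(U)$. Since $\|u_i\|^2\le\max_ju_{ij}$, we have $\|u_i\|\le\alpha$. Hence
$$\sigma_1(U)\ \le\ \alpha\sigma\ \le\ \frac{\alpha}{\min_i\|u_i\|}\,\sigma_1(U).$$
If every agent has utility $1/q$ for each of $q$ goods, both inequalities are equalities. This covers their characteristic instances of indifference, separability, contention, and bicontention.

## 3 The Envy-Free Region

### 3.1 Where the Criterion Comes From

Suppose that agent $k$ receives a fraction $tv_{kj}$ of each good $j$. Then agent $i$ values their own share at $t$ and the share of $k$ at $t(1-\theta_{ik}^2/2)$. The same identity underlies the Relative Norm mechanism of Gagushin et al. (2025). We would like $t$ to be large, but a single popular good can force it to be small.

Böhm et al. observe that the top singular value correlates strongly with the largest column sum. The following lemma gives a worst-case counterpart: $\sigma$ controls all column sums once each agent gives up a small part of their claims.

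**Lemma 1.** *For every $\delta>0$, one can set entries of $V$ to zero so that the resulting matrix $W$ has $\sum_jw_{ij}^2\ge1-\delta$ in every row and $\sum_iw_{ij}\le\alpha\sigma^2/\delta$ in every column.*

Taking $\delta$ of order $\theta^2$ allows $t$ of order $\theta^2/(\alpha\sigma^2)$. This leaves a margin of order $\theta^4/(\alpha\sigma^2)$ against envy. We will show that rounding costs a constant fraction of the margin plus $O(\alpha L(\sigma))$. Comparing the two quantities yields (1).

### 3.2 The Boundary of the Region

We now state the main results and defer their proofs to Appendix A. All constants $C_0,C_1,\dots$ are absolute. The first theorem applies to every instance.

**Theorem 1 ("Everywhere").** *For every instance and every $t\ge1/\sigma$, some allocation satisfies, for all $i\neq k$,*
$$v_i(S_k)-v_i(S_i)\ \le\ C_1\alpha L(\sigma)+\alpha\sigma^2t^2-\tfrac t4\,\theta_{ik}^2 .$$

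With $t=\sqrt{L(\sigma)}/\sigma$, no envy exceeds $(C_1+1)\alpha L(\sigma)$, and $i$ does not envy $k$ once $\theta_{ik}^2\ge4(C_1+1)\alpha\sigma\sqrt{L(\sigma)}$. When all pairs are far apart, we can also preserve efficiency.

**Theorem 2 ("South").** *If $\theta^2\ge C_2\,\alpha s\sqrt{L(s)}$ for some $s\ge\sigma$, then there is an envy-free allocation whose Nash welfare is at least $1-\sigma^2/s^2$ times the maximum.*

The case $s=\sigma$ is criterion (1). The next theorem shows that the region cannot be extended by more than a constant factor.

**Theorem 3 ("North").** *For all $\sigma_0\ge2$ and $0<\theta_0\le2/5$, there is an instance without an envy-free allocation that satisfies $\sigma\le\sigma_0$, $\theta\ge\theta_0$, and $\alpha\le C_3\,\theta_0^2/(\sigma_0\sqrt{L(\sigma_0)})$.*

Let $\alpha^*(\sigma_0,\theta_0)$ be the infimum of $\alpha$ over instances of any size that have $\sigma\le\sigma_0$, $\theta\ge\theta_0$, and no envy-free allocation. Throughout the range of Theorem 3, we obtain
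$$\alpha^*(\sigma_0,\theta_0)=\Theta\!\left(\frac{\theta_0^2}{\sigma_0\sqrt{\ln\sigma_0}}\right).$$
For fixed $n$ and very small $\theta$, the condition of Gagushin et al. is less demanding than ours, since it allows $\alpha$ to be linear in $\theta$. Theorem 3 shows that this is impossible for a criterion in $\alpha$, $\sigma$, and $\theta$ alone.

Two examples illustrate the scope of the criterion. For i.i.d. uniform utilities and $m\ge n$, we have $\alpha=O(1/\sqrt m)$ and $\theta=\Omega(1)$ with high probability, so the crude bound $\sigma^2\le n$ recovers the order $m=n\log n$ of Dickerson et al. Now take a large market in which each agent values $q$ goods equally, each good interests at most $D\geq 2$ agents, and two agents share at most half of their goods. Here $q=\Omega(D\log D)$ suffices, regardless of the number of agents.

### 3.3 An Efficient Algorithm

Our proofs of Theorems 1 and 2 are existential, and their constants are large. A different rounding is efficient and has moderate constants, but it reintroduces $n$ inside the logarithm.

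**Theorem 4.** *Given $V$ and $\sigma$ with $\theta^2\ge60\,\alpha\sigma\sqrt{\ln n}$, a randomized algorithm finds an envy-free allocation with probability at least $1/2$, using polynomially many arithmetic operations.*

## 4 Around Separability

Criterion (1) requires small goods. This excludes the separability instance, in which each agent values a single good of their own and $\alpha=\sigma=1$. Yet the experiments find envy-freeness easiest in its vicinity. Our last result, proved in Appendix B, covers this part of the map.

**Theorem 5 ("Separability").** *Every instance with $\sigma^2\le1.09$ has an envy-free allocation. The statement is false for every constant above $3/2$.*

For $m\ge n$, every row of $U$ has norm at least the smallest singular value $\sigma_n(U)$, so $\sigma\le\sigma_1(U)/\sigma_n(U)$. Thus, every such utility matrix with condition number at most $1.04$ admits an envy-free allocation.

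## 5 Conclusion

The top singular value can take the place of the number of agents in guarantees of envy-freeness, and we have determined the resulting threshold up to a constant factor.

The main limitation is the size of that constant. Criterion (1) concerns large instances and does not explain the fine structure of the $3\times6$ and $5\times5$ maps. Two questions remain open. Can the allocation of Theorem 2 be found efficiently? And is $3/2$ the correct constant in Theorem 5?

## References

A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

E. Akbas and S. Sra. Tighter bounds on Komlós discrepancy: Existence and algorithmic results. arXiv:2609.27172, 2026.

Y. Bai and P. Gölz. Envy-free and Pareto-optimal allocations for agents with asymmetric random valuations. *IJCAI*, 2022.

Y. Bai, U. Feige, P. Gölz, and A. Procaccia. Fair allocations for smoothed utilities. *EC*, 2022.

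P. Böhm, R. Bredereck, P. Gölz, A. Kaczmarczyk, and S. Szufa. Putting fair division on the map. arXiv:2504.20161, 2025.

I. Caragiannis, D. Kurokawa, H. Moulin, A. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM TEAC*, 2019.

J. Dickerson, J. Goldman, J. Karp, A. Procaccia, and T. Sandholm. The computational rise and fall of fairness. *AAAI*, 2014.

E. Gagushin, M. Mertzanidis, and A. Psomas. On the existence of fair allocations for goods and chores under dissimilar preferences. arXiv:2511.03810, 2025.

P. Gorantla, K. Marwaha, and S. Velusamy. Fair allocation of a multiset of indivisible items. *SODA*, 2023.

S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

N. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. *SODA*, 2014.

S. R. Karingula and S. Lovett. An elementary proof of the Komlós conjecture. arXiv:2609.20979, 2026.

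V. S. A. Kumar, M. Marathe, S. Parthasarathy, and A. Srinivasan. A unified approach to scheduling on unrelated parallel machines. *J. ACM*, 2009.

R. Lipton, E. Markakis, E. Mossel, and A. Saberi. On approximately fair allocations of indivisible goods. *EC*, 2004.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.

P. Manurangsi and W. Suksompong. Closing gaps in asymptotic fair division. *SIAM J. Discrete Math.*, 2021.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.

D. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.*, 1993.

G. Smirnov and R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.

# Appendix

## A Deferred Details from Section 3

### A.1 Pruning

*Proof of Lemma 1.* Start with $J=[m]$, and let $I$ be the set of agents $i$ with $\sum_{j\in J}v_{ij}^2>\delta$. Suppose that $I\neq\emptyset$, and put $E=\sum_{i\in I,j\in J}v_{ij}$. Since entries are at most $\alpha$, we have $E\ge|I|\delta/\alpha$. Therefore
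$$E^2=(\mathbf 1_I^TV\mathbf 1_J)^2\le\sigma^2|I||J|\le\sigma^2|J|\,\alpha E/\delta .$$
So some $j\in J$ has $\sum_{i\in I}v_{ij}\le\alpha\sigma^2/\delta$. In column $j$, keep the entries of the agents in $I$ and zero the others. Remove $j$ from $J$, update $I$, and repeat. Once $I$ is empty, zero all columns still in $J$.

The column bound holds by construction. An agent who leaves $I$ never returns, so all their zeroed entries lie in the set $J$ of the first moment at which they are outside $I$. The squares of these entries sum to at most $\delta$. ∎

### A.2 Rounding without a Union Bound

The next lemma is Lemma 1.4 of Karingula and Lovett (2026), who state it for finitely supported distributions. We repeat their argument for densities.

**Lemma 2.** *Let $f$ be a probability density on $\mathbb R^N\times\{0,1\}^\ell$ with mean $\mu$. Let $b_1,\dots,b_q\in\mathbb R^N$, padded with zeros, satisfy $\|f(\cdot+6b_p)-f\|_1\le2/3$ for all $p$. Then $\mu+\sum_p\xi_pb_p\in\operatorname{conv}\{f>0\}$ for some $\xi\in\{\pm1\}^q$.*

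*Proof.* We induct on $q$, for all $\ell$ at once. For $q=0$, the mean of a distribution lies in the convex hull of any set that carries it.

For $q\ge1$, put $b=3b_q$ and define a density with one more binary coordinate:
$$\tilde f(x,0)=\tfrac12\max\{f(x+b),f(x-b)\},\qquad \tilde f(x,1)=\tfrac12\min\{f(x+b),f(x-b)\}.$$
Its mean is $(\mu,\lambda)$, where $\lambda=\frac12-\frac14\|f(\cdot+2b)-f\|_1\ge\frac13$. Sorting two pairs of numbers does not increase their $\ell^1$ distance, so $\tilde f$ satisfies the hypothesis for $b_1,\dots,b_{q-1}$. By induction, some point $(\mu+\sum_{p<q}\xi_pb_p,\ \lambda)$ is a convex combination of points of $\{\tilde f>0\}$. The points whose last coordinate is $1$ have total weight $\lambda$.

Replace each point $(x,0)$ by one of $x\pm b$ at which $f$ is positive. Replace each point $(x,1)$ by $x+\zeta b$, for a common $\zeta\in[-1,1]$. All new points lie in $\operatorname{conv}\{f>0\}$. Their combination is $\mu+\sum_{p<q}\xi_pb_p+(a+\lambda\zeta)b$, where $|a|\le2/3$ does not depend on $\zeta$. Choose $\zeta$ so that $a+\lambda\zeta\in\{\pm1/3\}$. ∎

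We apply Lemma 2 to a Gaussian that is softly confined to an intersection of slabs. The use of Fisher information follows Smirnov and Vershynin (2026) and Guo et al. (2026). Akbas and Sra (2026) give a related signing criterion for log-concave densities.

**Lemma 3.** *Let finitely many nonzero vectors $c_r\in\mathbb R^N$ satisfy $\sum_rc_{rp}^2\exp(-1/\|c_r\|^2)\le1$ for each coordinate $p$. Then some $\xi\in\{\pm1\}^N$ has $|\langle c_r,\xi\rangle|\le72$ for all $r$.*

*Proof.* Let $\psi(z)=-3\ln\big(1-(|z|-1)_+^2\big)$ for $|z|<2$, and $\psi(z)=\infty$ otherwise. This function is even and convex, and it vanishes on $[-1,1]$. Moreover, $e^{-\psi}$ has a Lipschitz derivative, and
$$\int_1^2\psi''e^{-\psi}\,dz=\int_0^16(1-w^4)\,dw=\frac{24}5 .$$
Let $x$ have density $f\propto e^{-\Psi}$, where $\Psi(x)=\frac32\|x\|^2+\sum_r\psi(\langle c_r,x\rangle)$. Its mean is zero.

Fix $r$. The density of $Z=\langle c_r,x\rangle$ is proportional to $e^{-\psi(z)}e^{-3z^2/(2\|c_r\|^2)}h(z)$, where $h$ results from integrating the remaining factors over $c_r^\perp$. Marginals of log-concave functions are log-concave (Prékopa, 1973). So $h$ is even and log-concave, and hence nonincreasing on $[0,\infty)$. Bounding the normalizing integral from below by its part over $|z|\le\frac12$ gives
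$$\mathbb E\,\psi''(Z)\le\frac{\frac{24}5\,e^{-3/(2\|c_r\|^2)}}{\frac12\,e^{-3/(8\|c_r\|^2)}}\le10\,e^{-1/\|c_r\|^2}.$$

The function $\partial_pf$ is locally Lipschitz, and it and its derivative have Gaussian decay, so $\int\partial_p^2f=0$. Almost everywhere, $\partial_p^2f$ equals $((\partial_p\Psi)^2-\partial_p^2\Psi)f$ on $\{f>0\}$ and vanishes elsewhere. It follows that
$$\|\partial_pf\|_1^2\le\mathbb E(\partial_p\Psi)^2=\mathbb E\,\partial_p^2\Psi\le3+10\sum_rc_{rp}^2e^{-1/\|c_r\|^2}\le16 .$$
A shift by $1/6$ along a coordinate axis thus changes $f$ by at most $2/3$ in $L^1$. Apply Lemma 2 to the standard basis vectors divided by $36$. It places some $\xi/36$ in the convex set $\{f>0\}$, on which $|\langle c_r,\cdot\rangle|<2$ for all $r$. ∎

We pass from signs to allocations by rounding one binary digit at a time, as in Lovász et al. (1986). Below, $\omega$ ranges over the positions of a matrix, and $K=70{,}000$.

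**Lemma 4.** *Let $y$ be a fractional allocation. Consider finitely many matrices $a^r\in[-\alpha,\alpha]^{n\times m}$ with tolerances $\Delta_r>0$, and set $Q_r=\sum_\omega y_\omega(a^r_\omega)^2$. Suppose that, for every $\omega$,*
$$\sum_r\frac{(a^r_\omega)^2}{\Delta_r^2}\exp\left(-\frac{\Delta_r^2}{Q_r+\alpha\Delta_r}\right)\le1. \tag{2}$$
*Then some $0/1$ matrix $X$ with column sums at most one has $|\langle a^r,X-y\rangle|\le K\Delta_r$ for all $r$.*

*Proof.* Add a dummy row to $y$ so that all columns sum to one, and extend each $a^r$ by zeros. For each $r$ we track two matrices $b$: the matrix $a^r$ itself, and the matrix with entries $(a^r_\omega)^2/\alpha$. Both satisfy $|b_\omega|\le|a^r_\omega|$.

For $h=H,\dots,0$, we construct nonnegative matrices $y^h$ with column sums one and entries in $2^{-h}\mathbb Z$ such that
$$|\langle b,y^h-y\rangle|\le K\Delta_r \tag{3}$$
for all tracked $b$. For large $H$, we can choose $y^H$ with errors at most $\Delta_r$.

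Let $h\ge1$. Each column of $y^h$ contains an even number of odd multiples of $2^{-h}$. Pair their positions within each column. For each tracked $b$, define a vector $c$ with one coordinate per pair $p=(\omega,\omega')$:
$$c_p=\frac{b_\omega-b_{\omega'}}{400\cdot2^{h/2}\Delta_r}.$$
Every paired entry of $y^h$ is at least $2^{-h}$. By (3) for the second tracked matrix,
$$\|c\|^2\le\frac{2\sum_\omega y^h_\omega(a^r_\omega)^2}{400^2\Delta_r^2}\le\frac{2(Q_r+K\alpha\Delta_r)}{400^2\Delta_r^2}\le\frac{Q_r+\alpha\Delta_r}{\Delta_r^2}.$$
Together with (2) at $\omega$ and $\omega'$, this bounds the sum in Lemma 3, taken over the nonzero vectors $c$, by $8/400^2$.

Let $\xi$ be the resulting signs. For each pair $p=(\omega,\omega')$, add $\xi_p2^{-h}$ at $\omega$ and subtract it at $\omega'$. This defines $y^{h-1}$ and changes each tracked sum by at most $72\cdot400\cdot2^{-h/2}\Delta_r$. Since $1+28{,}800\sum_{h\ge1}2^{-h/2}<K$, inequality (3) persists. Let $X$ be $y^0$ without its dummy row. ∎

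### A.3 Proofs of Theorems 1 and 2

**Proposition 1.** *Let $s\ge\sigma$, $t\ge1/s$, and $\varepsilon=\sigma^2/s^2$. For every allocation $(O_1,\dots,O_n)$, there are disjoint bundles $A_1,\dots,A_n$, with union $A$, such that for all $i\ne k$:*

*(a) $v_i(A_i)\ge t-\alpha s^2t^2-2K\alpha$;*

*(b) $v_i(A_k)\le t-\frac t4\theta_{ik}^2+C_0\alpha L(s)$;*

*(c) $v_i(O_i\cap A)\le\varepsilon\,v_i(O_i)+2K\alpha$.*

*Proof.* Apply Lemma 1 with $\delta=\alpha s^2t$, and let $y=tW$. The columns of $y$ sum to at most $\varepsilon\le1$, and its rows satisfy
$$y_{kj}\le t\alpha,\qquad\langle v_i,y_i\rangle\ge t-\alpha s^2t^2,\qquad\langle v_i,y_k\rangle\le t-\tfrac t2\theta_{ik}^2. \tag{4}$$
Call $i\neq k$ *close* if $\theta_{ik}<1$, and put $\Lambda=\ln(40K^2s^4)$. We apply Lemma 4 to three kinds of matrices, whose unspecified entries are zero.

1. For each $k$, row $k$ equals $v_k$. The tolerance is $2\alpha$.
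2. For each $i$, every entry in a column $j\in O_i$ equals $v_{ij}$. The tolerance is $2\alpha$.
3. For each $i\neq k$, row $k$ equals $v_i-v_k$ if $i$ and $k$ are close, and $v_i$ otherwise. The tolerance is $\Delta_{ik}=t\theta_{ik}^2/(4K)+5K\alpha\Lambda$.

We check (2) at a position $(k,j)$. The first and second kinds contribute at most $1/4$ each.

For the third kind, the nonzero row has norm at most $\theta_{ik}$ in both cases. Thus $Q_{ik}\le t\alpha\theta_{ik}^2\le4K\alpha\Delta_{ik}$, and the exponential in (2) is at most $e^{-\Delta_{ik}/(5K\alpha)}\le e^{-\Lambda}$. It remains to sum the factors in front of the exponentials.

- Agents close to $k$ have $\langle v_i,v_k\rangle>1/2$. Since $\sum_i\langle v_i,v_k\rangle^2=\|Vv_k\|^2\le s^2$, there are at most $4s^2$ of them. Each has a factor of at most one.
- The other agents have $\Delta_{ik}\ge1/(4Ks)$. Since $\sum_iv_{ij}^2\le s^2$, their factors sum to at most $16K^2s^4$.

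The third kind therefore contributes at most $20K^2s^4e^{-\Lambda}=1/2$, and (2) holds.

Let $A_k$ be the bundle in row $k$ of the matrix $X$ from Lemma 4. The first kind and (4) give (a). The second kind and the column sums of $y$ give (c). The third kind, added to the first when $i$ and $k$ are close, gives
$$v_i(A_k)\le\langle v_i,y_k\rangle+K\Delta_{ik}+2K\alpha\le t-\tfrac t4\theta_{ik}^2+(5K^2\Lambda+2K)\alpha .$$
This implies (b). ∎

*Proof of Theorem 1.* Apply Proposition 1 with $s=\sigma$ and any allocation $O$. Distribute the remaining goods by round robin, which adds at most $\alpha$ to any envy. The claim follows with $C_1=C_0+2K+1$. ∎

*Proof of Theorem 2.* Let $O$ maximize the Nash welfare, and apply Proposition 1 with $t=\sqrt{L(s)}/s$. Then $\alpha s^2t^2=\alpha L(s)$ and $2t\ge t\theta^2\ge C_2\alpha L(s)$. For large enough $C_2$, parts (a) and (b) yield
$$v_i(A_i)\ge v_i(A_k)+2\alpha\quad(i\neq k),\qquad v_i(A_i)\ge(2+6K)\alpha. \tag{5}$$

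Divide the goods outside $A$ into bundles $B_i$ that maximize $\prod_ix_i$, where $x_i=v_i(B_i)+\alpha$. We use an exchange argument in the style of Caragiannis et al. (2019). Give each good $j\in B_k$ the price $p_j=v_{kj}/x_k$, so that each bundle costs at most one. For $i\ne k$, optimality implies $(x_i+v_{ij})(x_k-v_{kj})\le x_ix_k$. Hence
$$v_{ij}\le p_j\,(v_i(B_i)+2\alpha), \tag{6}$$
which also holds for $i=k$. Summing over $j\in B_k$ gives $v_i(B_k)\le v_i(B_i)+2\alpha$. By (5), the allocation $S_i=A_i\cup B_i$ is envy-free.

Let $r_i=v_i(O_i\setminus A)/(v_i(B_i)+2\alpha)$. By (6), $\sum_ir_i\le\sum_jp_j\le n$. By (c) and (5),
$$\frac{(1-\varepsilon)\,v_i(O_i)}{v_i(S_i)}\le\frac{v_i(O_i\setminus A)+2K\alpha}{(v_i(B_i)+2\alpha)+6K\alpha}\le\max\{r_i,\tfrac13\}\le e^{r_i-1}.$$
The product of these bounds over all agents is at most one, which proves the welfare guarantee. ∎

### A.4 Proof of Theorem 3

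**Construction.** Fix integers $g,R\ge2$ and $h\ge1$. Set $q=hg$ and $b=\lceil8\ln g\rceil\le10\ln g$. By Hoeffding's inequality, a Hamming ball of radius $b/4$ contains at most a fraction $e^{-b/8}\le1/g$ of $\{0,1\}^b$. We can therefore greedily choose $g$ words at pairwise distance greater than $b/4$.

There are $160h$ groups, each with one agent per word. Every group has $(R-1)bq$ *local* goods. In addition, there are $q$ *shared* goods of each *type* in $[b]\times\{0,1\}$. An agent with word $x$ approves the local goods of their group and the shared goods of the types $(\ell,x_\ell)$ for $\ell\in[b]$. This makes $Rbq$ approved goods per agent.

Number the goods from $1$, and give good $j$ the weight $w_j=1+\eta2^{-j}$, for a small $\eta\in(0,1)$. Distinct sets of goods have distinct weights. Up to scaling, an agent's utility for a bundle is the weight of the goods in it that they approve.

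**No allocation is envy-free.** Suppose that $S$ is envy-free, and let $S_i'$ be the part of $S_i$ that $i$ approves. It is nonempty, since all goods are allocated. Let $P_i$ be the set of types occurring in $S_i'$.

If two agents $i,k$ of one group had $P_i=P_k$, both would approve all of $S'_i\cup S'_k$. Envy-freeness would force $w(S_i')=w(S_k')$, which is impossible. So the $g$ sets $P_i$ of a group are distinct, and
$$\sum_i40^{-|P_i|}\le(1+\tfrac1{40})^{2b}\le e^{b/20}\le\sqrt g .$$
By Jensen's inequality, their average size is at least $\ln g/(2\ln40)>\frac18\ln g$. The groups together thus hold more than $20hg\ln g\ge2bq$ shared goods. Only $2bq$ exist, a contradiction.

**Parameters.** The three features are continuous in $\eta$, so we compute them at $\eta=0$ and leave strict slack. The approval sets of two agents in one group differ in at least $bq/2$ goods. Those of agents in different groups differ in at least $2bq$ goods. In a row sum of $VV^T$, local goods contribute at most $g$ and shared goods at most $160hg/R$. Hence
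$$\theta^2\ge\frac1{2R},\qquad\sigma^2\le g\Big(1+\frac{160h}R\Big),\qquad\alpha^{-2}=Rbq\ge8Rhg\ln g .$$
Choose $R=\lfloor1/(3\theta_0^2)\rfloor\ge2$, so that $\theta>\theta_0$ and $R=\Theta(\theta_0^{-2})$.

If $\sigma_0\ge18$, take $h=R$ and $g=\lfloor\sigma_0^2/162\rfloor$. If $\sigma_0<18$ and $R\ge200$, take $h=\lfloor R/200\rfloor$ and $g=2$. In both cases, $\sigma<\sigma_0$ and $\alpha^{-2}=\Omega(\sigma_0^2L(\sigma_0)/\theta_0^4)$, as required.

In the remaining case, $\sigma_0$ and $1/\theta_0$ are bounded, so $\alpha=1$ is allowed for large $C_3$. Take two agents with utilities proportional to $(1,0)$ and $(3,2)$. Then $\sigma\le\sqrt2$ and $\theta>2/5$, and whoever does not receive the first good is envious. ∎

### A.5 Proof of Theorem 4

Set $t=\theta^2/(8\alpha\sigma^2)$, and let $y=tW$, with $W$ from Lemma 1 for $\delta=\alpha\sigma^2t$. Then $y$ is a fractional allocation that satisfies (4) with $s=\sigma$. Add a dummy row so that all columns sum to one. We use dependent rounding in the manner of Kumar et al. (2009), analyzed through a concave estimator as in Harvey and Olver (2014).

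**The rounding.** Suppose that $F>0$ entries are fractional. Call a real agent *guarded* if their row has at least three of them. We look for a nonzero direction, supported on the fractional entries, that preserves all column sums and the value $\langle v_k,y_k\rangle$ of each guarded agent $k$. These are at most $F/2+F/3$ nontrivial equations, so such a direction exists. Gaussian elimination finds one whose support is minimal under inclusion.

Move along this line to one of the two points where it leaves the unit cube, at random and with expected displacement zero. At least one more entry becomes integral. Repeat until we have integral bundles $A_k$. An agent's own value changes only when at most two fractional entries remain in their row, so it changes by at most $2\alpha$ in total.

**Each step changes at most four entries of any real agent.** This is clear for unguarded agents. Let the support have size $F'$ and meet $\gamma$ guarded rows. Fractional entries $(k,j)$ of real agents have $v_{kj}>0$, so every equation that meets the support does so at least twice. By minimality, the equations have rank $F'-1$ on the support. Thus $F'-1\le F'/2+\gamma$, that is, $F'\le2\gamma+2$. Each of the $\gamma$ rows contains at least two entries of the support, so none contains more than four.

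**Concentration.** Fix $i\neq k$, and put $a=v_i-v_k$ and $\beta=1/(16\alpha)$. Consider
$$\Phi(y)=\prod_j\big(1+y_{kj}(e^{4\beta a_j}-1)\big)^{1/4}.$$
Along each step, $\Phi$ is a constant times the geometric mean of four positive affine functions. It is therefore concave, and its expectation does not increase. Its final value is $\exp(\beta\sum_{j\in A_k}a_j)$. By (4) and the bound $e^z\le1+z+z^2$ for $|z|\le1$, its initial value is at most $\exp(\beta\langle a,y_k\rangle+4\beta^2t\alpha\theta_{ik}^2)$.

By Markov's inequality and a union bound, with probability at least $1/2$ all pairs satisfy
$$v_i(A_k)-v_k(A_k)\le\langle v_i-v_k,y_k\rangle+\tfrac t4\theta_{ik}^2+16\alpha\ln(2n^2),$$
where $y$ is the initial matrix. Distribute the dummy's goods by round robin. By (4), all envy is then at most
$$5\alpha+16\alpha\ln(2n^2)+\alpha\sigma^2t^2-\tfrac t4\theta^2\ \le\ 56\,\alpha\ln n-\frac{\theta^4}{64\,\alpha\sigma^2}\ \le\ 0.\qquad∎$$

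## B Deferred Details from Section 4

*Proof of Theorem 5.* Let $\tau=0.3$, and assume $\sigma^2\le1+\tau^2$. Let $G$ be $VV^T$ minus the identity. This matrix is symmetric and entrywise nonnegative, so its operator norm equals its largest eigenvalue, which is at most $\tau^2$. In particular,
$$\sum_{i\ne k}\langle v_i,v_k\rangle^2\le\tau^4\quad\text{for every }k. \tag{7}$$

**Large goods.** Let $H_k=\{j:v_{kj}>\tau\}$. By (7), these sets are disjoint. Since $\tau\,v_k(H_i)\le\langle v_i,v_k\rangle$, we also have
$$\sum_{i\ne k}\sum_{j\in H_i}v_{kj}^2\le\sum_{i\ne k}v_k(H_i)^2\le\tau^2. \tag{8}$$

**Small goods.** Let $M$ be the set of goods in no $H_k$. We claim that some fractional allocation $x$ of $M$ has loss $\sum_{j\in M}(1-x_{kj})v_{kj}^2\le\tau^2/2$ for every agent $k$. By the minimax theorem, it suffices to achieve this bound on average under weights $z_k^2$, for each nonnegative unit vector $z$. Give each good $j$ to an agent maximizing $z_kv_{kj}$. The weighted loss on this good is at most $\sum_{i<k}z_iz_kv_{ij}v_{kj}$. The total is thus at most $z^TGz/2\le\tau^2/2$, which proves the claim.

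We round $x$ as in Shmoys and Tardos (1993). For each agent, sort the goods by decreasing $v_{kj}^2$ and cut the agent's fractional share into consecutive slots of size one. The full slots of all agents are fractionally matched to goods, so they can be matched to distinct goods that occur in them. Measured by $v_{kj}^2$, the good matched to a slot is worth at least the content of the next slot. Each agent thus loses at most their first slot, which is worth at most $\tau^2$. With (8), we obtain disjoint sets $M_k\subseteq M$ such that
$$\nu_k+\mu_k\ge1-\tfrac52\tau^2,\qquad\text{where }\ \nu_k=\sum_{j\in H_k}v_{kj}^2,\quad\mu_k=\sum_{j\in M_k}v_{kj}^2 .$$

**Choosing a bundle.** Fix $k$. Let $y_j$ be $1$ on $H_k$, $v_{kj}/\tau$ on $M_k$, and $0$ elsewhere. Since $y\le v_k/\tau$, inequality (7) gives
$$F(y):=\sum_{i\ne k}\sum_{j\ne j'}y_jy_{j'}v_{ij}v_{ij'}\le\sum_{i\neq k}\langle v_i,y\rangle^2\le\tau^2,$$
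where the inner sum is over ordered pairs.

We apply pipage rounding (Ageev and Sviridenko, 2004). While two coordinates are fractional, trade one against the other so that $\langle v_k,y\rangle$ stays fixed. Along this line $F$ is concave, so we can make a coordinate integral without increasing $F$. If one fractional coordinate remains at the end, set it to zero. The result is the indicator vector of a bundle $A_k$ with $H_k\subseteq A_k\subseteq H_k\cup M_k$, and $F$ is still at most $\tau^2$.

Put $\mu'=(\mu_k-\tau^2)_+$. The last step costs agent $k$ at most $\tau$, so $v_k(A_k)\ge\sqrt{\nu_k}+\mu'/\tau$. Moreover, $\nu_k+\mu'\ge1-\frac72\tau^2=0.685$. If $\nu_k\ge0.64$, then $v_k(A_k)\ge0.8$. Otherwise, $v_k(A_k)\ge(\nu_k+\mu')/0.8>0.8$.

An agent $i\neq k$ values each good in $A_k$ at most $\tau$. Therefore
$$v_i(A_k)^2-\tau\,v_i(A_k)\le v_i(A_k)^2-\sum_{j\in A_k}v_{ij}^2\le\tau^2,$$
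which gives $v_i(A_k)\le1.62\,\tau<0.5$.

Every agent thus prefers their own bundle to each other bundle by at least $0.3=\tau$. The unallocated goods all lie in $M$, so distributing them by round robin adds at most $\tau$ to any envy. The resulting allocation is envy-free.

**The upper limit.** Take two agents with utilities proportional to $(1,1+\eta,0)$ and $(0,1+\eta,1)$, where $\eta>0$. Whoever does not receive the middle good is envious, and $\sigma^2=1+\langle v_1,v_2\rangle$ tends to $3/2$ as $\eta\to0$. ∎
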